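# Only quadratic diversity has small sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic entropy can be amortized over many distributions on the same $n$ points because a short linear sketch determines it approximately. It corresponds to order $q=2$ in the Leinster–Cobbold family of similarity-sensitive diversities. We prove that no other order has this property. For cosine, Euclidean and spherical geodesic distances, every finite order $q\ne2$ requires sketches of size $n^{1/2-o(1)}$, even for approximation within an arbitrarily large constant factor. We determine the exponent exactly for $0\le q\le2$ and $q\ge4$, and show that polynomial compression is possible precisely when $0<q<4$. For the similarity $e^{-\|x-x'\|}$ on $\mathbb R^m$ and $0<q<2$, the required size lies between $2^{\Omega(m)}$ and $(2m)^{O(m)}\operatorname{polylog}n$.

## 1 Introduction

We ask how many linear measurements of a distribution $p$ are needed to approximate its diversity [2]

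$$D_q^Z(p):=\Big(\sum_{j:\,p_j>0}p_j\,(Zp)_j^{\,q-1}\Big)^{1/(1-q)},\qquad D_1^Z(p):=\prod_{j:\,p_j>0}(Zp)_j^{-p_j}.$$

Here $Z$ is a positive semidefinite (PSD) similarity matrix on $n$ points. It is known in advance and may be preprocessed without limit. For every fixed accuracy, the worst-case answer is as follows, up to factors $n^{o(1)}$.

| Order | Number of measurements |
|---|---|
| $0\le q\le1$ | $n^{1/(1+q)}$ |
| $1\le q<2$ | $n^{1/2}$ |
| $q=2$ | $O(1)$ |
| $2<q<4$ | between $n^{q/(q+2)}$ and $\min\{n^{(q-1)/2},\,n^{1-\delta(q)}\}$, with $\delta(q)>0$ |
| $4\le q<\infty$ | $n$ |

Thus the exponent tends to $1/2$ on both sides of $q=2$ and is zero at that single point. We do not determine its exact value for $2<q<4$.

### 1.1 Context

Huntsman [1] computes the quadratic entropy $Q=p^Tdp$ for every row of a Markov chain from one cached sketch, with error bounds independent of dimension. A linear sketch $Sp$ suits this setting because it commutes with mixing. Sketches of pooled populations, or of later steps of the chain, are averages of sketches already computed.

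The general theory of diversity is the stated motivation of [1]. When $Z=1-d$ entrywise, $D_2^Z=1/(1-Q)$. Order 2, however, gives little weight to rare types, and communities are normally compared across several orders, including the analogues of richness ($q=0$) and Shannon diversity ($q=1$) [2, 3]. Our results say how far amortization extends to those comparisons. They concern sketch size: our decoders solve convex programs, and we claim no improvement in decoding time.

### 1.2 Related work

For $Z=I$ the problem is that of frequency moments and entropy. Polylogarithmic sketches exist throughout $0\le q\le2$ [4, 5, 6], and the streaming exponent for $q>2$ is $1-2/q$ [7, 8]. Similarity shrinks the easy interval to a point and makes large finite orders incompressible.

The closest work is on similarity statistics in streams. Liu and Zhang [9] study the unweighted order 0 index and degree moments for general similarity functions. Zhang [10] studies cosine similarity and proves, among other results, a one-pass lower bound of $\Omega(m^2)$ bits at order 0 in dimension $m$. The parameters there are stream length and dimension. Here every point that might occur counts toward $n$, which rules out reductions that use a very large set of possible points.

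Our main lower bound descends from hidden matching and hypermatching [11, 12] and from the randomized masks of [13]. Li and Woodruff [14] used hypermatching to separate the even Schatten norms from the others, an analogous distinction between polynomial and nonpolynomial functions. Moment matching on a geometric progression appears in [15]. The additional ingredients here are a version of hypermatching that remains hard on a short public list of edges, and its realization by PSD similarities.

Our estimator uses recursive subsampling [8, 16]. Lemma 4.1 extends the point queries of CountSketch [17] to PSD similarities, using the square-root Lasso [18] followed by a debiasing step in the spirit of [19]. The passage from real measurements to bits follows an idea of [20].

### 1.3 Paper organization

Section 2 fixes the similarities and the model, and §3 states the two main theorems. Section 4 builds the estimators, and §5 develops the lower bounds. All proofs are in Appendix A.

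## 2 Negative type distances and similarity matrices

A *similarity matrix* is symmetric, with entries in $[0,1]$ and unit diagonal. Call $y:=Zp$ the *density*, so that $p_j\le y_j\le1$. Then $1/D_q^Z(p)$ is the $p$-weighted power mean of $y$ of order $q-1$. In particular,

$$Z/B\le Z'\le Z\ \text{ entrywise}\quad\Longrightarrow\quad D_q^Z\le D_q^{Z'}\le B\,D_q^Z.\tag{1}$$

The diversity of an unnormalized weight vector means that of its normalization.

If $d$ has negative type, then $e^{-d}$ is PSD by Schoenberg's theorem [21]. The four distances of [1] also give PSD matrices of the form $1-d$. Take unit vectors with nonnegative coordinates, write $\rho$ for an inner product, and scale each distance so that orthogonal vectors are at distance 1. Then

$$1-d=\begin{cases}\rho&\text{(cosine, squared Euclidean)},\\ 1-\sqrt{1-\rho}&\text{(Euclidean)},\\ \frac2\pi\arcsin\rho&\text{(geodesic)}.\end{cases}\tag{2}$$

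Each function is a power series with nonnegative coefficients, so each matrix is PSD. Each also lies between $\rho/2$ and $\rho$.

For PSD $Z$, write $Z=\Psi^T\Psi$ with unit columns $\psi_j$. Put $\Lambda:=\|\Psi p\|=\sqrt{p^TZp}$. Cauchy–Schwarz and nonnegativity give

$$\max_jy_j\le\Lambda,\qquad \|p\|_2\le\Lambda.\tag{3}$$

A *sketch of size $N$ and factor $A>1$* is a random real $N\times n$ matrix $S$ together with a decoder. Both may depend on $Z$ and $q$. For each distribution $p$, the decoder receives $S$ and $Sp$ and must return $D_q^Z(p)$ within a factor $A$, with probability at least $2/3$.

Throughout, $q$ is fixed and finite, constants may depend on it, and $\tilde O$ hides powers of $\log n$.

## 3 Sketch sizes for common similarities

### 3.1 Positive semidefinite similarities

Let $N_q(n,A)$ be the least size that suffices for all PSD similarity matrices on at most $n$ points. Since $1/D_2^Z(p)=\|\Psi p\|^2$, a Gaussian projection gives $N_2(n,1+\varepsilon)=O(\varepsilon^{-2})$.

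**Theorem 3.1.** Fix any $A>1$.

(a) If $0\le q<2$, then $N_q(n,A)=n^{\max\{1/(1+q),\,1/2\}+o(1)}$.

(b) If $2<q<4$, then for some $\delta(q)>0$,

$$n^{q/(q+2)-o(1)}\le N_q(n,A)\le\tilde O\big(\min\{n^{(q-1)/2},\,n^{1-\delta(q)}\}\big).$$

(c) If $q\ge4$, then $N_q(n,A)=n^{1-o(1)}$.

The lower bounds hold for each of the similarities (2) separately. They also hold, in bits, for arbitrary one-pass algorithms that receive weighted insertions.

For $A=1+\varepsilon$, the upper bound in (a) is $\tilde O(\varepsilon^{-2}n^{\max\{1/(1+q),1/2\}})$.

### 3.2 Exponential similarity on $\mathbb R^m$

The extremal examples for Theorem 3.1 have dimension polynomial in $n$. For the exponential similarity, polynomial cost already appears in logarithmic dimension.

**Theorem 3.2.** Let $Z=e^{-d}$ with $d$ Euclidean, and fix $0<q<2$ and $A>1$.

(a) Any $n$ points in $\mathbb R^m$ admit a sketch of size $(2m)^{O(m)}\log^{O(1)}n$.

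(b) For every large $m$, some set of $2^{O(m)}$ points in $\mathbb R^m$ requires size $2^{\Omega(m)}$. This also holds at $q=0$.

The independence of dimension obtained in [1] therefore gives way to exponential dependence at every order below 2.

## 4 Estimators

Let $\sigma(y):=y^{q-1}$ for $q\ne1$ and $\sigma(y):=\log(e/y)$ for $q=1$. Set

$$T_j:=p_j\sigma(y_j),\qquad F:=\sum_jT_j,$$

with $T_j=0$ when $p_j=0$. For $q\ne1$ we have $D_q=F^{1/(1-q)}$. For $q=1$ we have $F=1+\log D_1\in[1,1+\log n]$. It suffices to estimate $F$ with relative error $\varepsilon$, where $\varepsilon$ is reduced by a factor $O(\log n)$ at $q=1$.

### 4.1 Intervals for the density

**Lemma 4.1.** For a PSD similarity matrix $Z$ and an integer $N\ge1$, there is a linear sketch with $O(N\log n)$ rows that has the following property. For each $p=a+b$ with $a,b\ge0$, with probability at least $1-n^{-3}$, its decoder returns intervals containing all the $(Zp)_j$, each of length at most

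$$12\left(\frac{\|a\|_1}{N}+\sqrt{\frac{b^TZb}{N}}\right).$$

The decoder does not need to know the splitting.

Taking $Z=I$ gives intervals for the coordinates of any nonnegative vector that depends linearly on $p$.

### 4.2 Control variates

Suppose we have intervals of lengths at most $\pi$ and $\tau$ containing $p_j$ and $y_j$ respectively. Intersect them with $[0,1]$, and let $\hat T_j$ be the least value of $p'\sigma(y')$ on their product.

**Lemma 4.2.** We have $(T_j-\hat T_j)^2=O(\Delta T_j)$, where

$$\Delta=\begin{cases}\pi^q+\tau^q&0<q<1,\\ \pi(1+\log_+(1/\pi))+\tau&q=1,\\ \pi y_j^{q-1}+\tau^q&1<q\le2,\\ \pi y_j^{q-1}+\tau^2y_j^{q-2}&q>2.\end{cases}$$

These rough estimates serve as control variates. Form $[n]=J_0\supseteq J_1\supseteq\dots\supseteq J_L$ using independent random signs $\xi_j^{(i)}$, where $j\in J_i$ passes to $J_{i+1}$ if $\xi_j^{(i)}=1$. Define

$$\hat F:=2^L\sum_{j\in J_L}T_j-\sum_{i<L}2^i\sum_{j\in J_i}\xi_j^{(i)}\hat T_j^{(i)}.$$

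**Lemma 4.3.** Suppose the estimates $\hat T^{(i)}$ and an event $\mathcal A_i$ are determined by $J_0,\dots,J_i$ and by randomness independent of the signs. Suppose that on $\mathcal A_i$ we have $(T_j-\hat T_j^{(i)})^2\le\Delta_iT_j$ for all $j\in J_i$, where $\Delta_i$ is deterministic. Then

$$\mathbb P(|\hat F-F|>\varepsilon F)\le\sum_{i<L}\mathbb P(\mathcal A_i^c)+\frac{E}{\varepsilon^2},\qquad E:=\frac1F\sum_{i<L}2^i\Delta_i.$$

## 5 Obstructions to amortization

### 5.1 From sketches to messages

In a *protocol*, Alice and Bob hold nonnegative weight vectors $x$ and $x'$ and share randomness. Alice sends one message, and Bob must estimate $D_q(x+x')$ with probability at least $3/5$. A one-pass algorithm gives a protocol whose message is its memory.

**Lemma 5.1.** Fix $C$. Consider inputs whose nonzero weights lie in $[n^{-C},n^C]$. If $q=0$, assume also that every coordinate of $Z(x+x')$ is at least $n^{-C}$. For large $n$, a sketch of size $N\ge1$ and factor $A$ gives a protocol with factor $2A$ and $O(N\log n)$ bits.

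### 5.2 Matching moments

For $z\in\{\pm1\}^t$, let $s(z)$ count the positive coordinates. The next lemma is where we use the fact that $\sigma$ is not a polynomial.

**Lemma 5.2.** Let $q\ge0$ with $q\notin\{2,3,\dots\}$. For every integer $h\ge1$ and every $B>1$, there are $t\ge h$ and fully supported distributions $\mu_0,\mu_1$ on $\{\pm1\}^t$ such that:

- their Fourier coefficients of degree less than $h$ agree;
- the power means of $1+s(z)$ of order $q-1$ under $\mu_0$ and $\mu_1$ differ by a factor greater than $B$.

Consider the following game on $k$ variables and a public list $\mathcal E$ of $t$-tuples of distinct variables. Alice receives a uniform assignment $X\in\{\pm1\}^k$. Bob receives $c$ independent pairs

$$(e,\;w),\qquad w=X_e\circ z,$$

where $e$ is uniform in $\mathcal E$, the mask $z$ has law $\mu_b$, and $\circ$ is the coordinatewise product. After Alice's message, Bob must guess $b\in\{0,1\}$.

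**Lemma 5.3.** Fix $0<\delta<1$, $h>4/\delta$, and $\mu_0,\mu_1$ as above. Let $k\to\infty$ through multiples of $t$, with $1\le c=o(k^{1-\delta})$. There is a list $\mathcal E$ of only $ck$ tuples such that:

(i) two independent uniform members share a variable with probability $O(1/k)$;

(ii) if Alice sends at most $k^{1-\delta}/4$ bits, Bob's views for $b=0$ and $b=1$ are at total variation distance $o(1)$.

### 5.3 Geometric models

A *literal* is a variable together with a sign. A *clause* is a pair $(e,w)\in\mathcal E\times\{\pm1\}^t$, regarded as a set of $t$ literals. A *model* is a similarity matrix with $\ell_1$ points for each literal and $\ell_2$ points for each clause, satisfying the following for some $0<\eta\le(\ell_1\ell_2)^{-1/2}$ and $\lambda\ge1$.

- **(M1)** A literal point and a clause point have similarity $\eta$ if the literal belongs to the clause, and at most $\eta/k$ otherwise.
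- **(M2)** For each assignment, the submatrix on the points of its $k$ true literals has row sums in $[\lambda,2\lambda]$.
- **(M3)** For any family of clauses on pairwise disjoint variables, the submatrix on their points has row sums at most 2.

A model has $n=2k\ell_1+2^tck\ell_2$ points. Define

$$\omega:=\eta\ell_1,\qquad \Gamma:=\frac{c\,\ell_2\,\omega^q}{k\,\ell_1\,\lambda^{q-1}}.$$

**Proposition 5.4.** Use Lemma 5.2 with $B=100A^2$ and the list from Lemma 5.3. If $c\to\infty$ and $\Gamma\to\infty$, then for large $k$ every protocol with factor $2A$ on the model sends more than $k^{1-\delta}/4$ bits. The hard inputs have weights in $\{0,1,\omega\}$.

### 5.4 Orders at least three

For $q\ge3$ there is a second obstruction, which also applies to integer orders. A very light point can dominate $F$ because of the weight of its neighbors.

**Proposition 5.5.** Let $q\ge3$ and $\bar q:=\min\{q,4\}$. For cosine similarity on $n$ nonnegative unit vectors and any constant factor, protocols require $n^{\beta-o(1)}$ bits in the worst case, where

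$$\beta=\frac{(\bar q-1)(\bar q-2)}{(\bar q-2)^2+2}.$$

The hard inputs satisfy the hypothesis of Lemma 5.1.

Here $\beta\ge2/3$ throughout, and $\beta=1$ for $q\ge4$.

## A Proofs

### A.1 Proof of Lemma 4.1

We use the matrix deviation inequality [22]. Let $G$ have $M$ rows and IID $\mathcal N(0,1/M)$ entries, and let $K$ be a subset of the unit ball with Gaussian width $w(K)$. For $u\ge1$, with probability at least $1-2e^{-u^2}$,

$$\sup_{x\in K}\big|\|Gx\|-\|x\|\big|\le C\,\frac{w(K)+u}{\sqrt M}.$$

Put $v=\Psi p$ and $\theta=N^{-1/2}$. Store $Gv$ and $G'v$ for two independent such matrices, with $M$ a large constant times $N\log n$.

Take $K$ to be the convex hull of the $\pm\psi_j$ and $\pm\Psi b/\|\Psi b\|$, omitting the latter if $\Psi b=0$. Its width is $O(\sqrt{\log n})$. By homogeneity, with the required probability,

$$\big|\|G\Psi(b+f)\|-\|\Psi(b+f)\|\big|\le\theta\,(\|\Psi b\|+\|f\|_1)\qquad\text{for all }f\in\mathbb R^n.\tag{4}$$

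The decoder finds a minimizer $\hat a$ of $\|Gv-G\Psi a'\|+\theta\|a'\|_1$ over $a'\in\mathbb R^n$. Let $r=v-\Psi\hat a$. Applying (4), then comparing $\hat a$ with $a$, then applying (4) again gives

$$\begin{aligned}\|r\|&\le\|Gr\|+\theta\|\hat a\|_1+\theta(\|\Psi b\|+\|a\|_1)\\&\le\|G\Psi b\|+\theta\|\Psi b\|+2\theta\|a\|_1\\&\le3(\|\Psi b\|+\theta\|a\|_1).\end{aligned}$$

The decoder can compute $G'r$, and $r$ is independent of $G'$. By the Johnson–Lindenstrauss bound and polarization, with the required probability,

$$\tfrac12\|r\|\le\|G'r\|\le2\|r\|,\qquad|\langle G'\psi_j,G'r\rangle-\langle\psi_j,r\rangle|\le\tfrac\theta2\|r\|\quad\text{for all }j.$$

Hence $(Zp)_j$ lies within $\theta\|G'r\|$ of $(Z\hat a)_j+\langle G'\psi_j,G'r\rangle$. This interval has length at most $4\theta\|r\|$, which gives the stated bound. ∎

### A.2 Proof of Lemma 4.2

Drop the index $j$. If $p=0$, then $T=\hat T=0$. Otherwise let $\underline\sigma$ be the minimum of $\sigma$ on the second interval. Then

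$$0\le T-\hat T\le\min\{p,\pi\}\,\sigma(y)+p\,(\sigma(y)-\underline\sigma),$$

and each summand is at most $T$.

For $q>1$, the first summand is at most $\pi y^{q-1}$. For $q\le1$, put $x=\min\{p,\pi\}\le y$. Since $\sigma$ decreases, the first summand is at most $x\sigma(x)$. This is at most $\pi^q$ for $q<1$, and at most $\pi(1+\log_+(1/\pi))$ for $q=1$.

For $q=1$, the second summand is at most $p\log(1+\tau/y)\le\tau$. For $q\ne1$ it is $O(T\min\{1,\tau/y\})$. Since $T\le y^q$, its square is

$$O\big(T\,y^q\min\{1,\tau/y\}^2\big).$$

This is $O(T\tau^q)$ for $q\le2$ and $O(T\tau^2y^{q-2})$ for $q>2$. ∎

### A.3 Proof of Lemma 4.3

Telescoping the sums $2^i\sum_{j\in J_i}T_j$ gives

$$\hat F-F=\sum_{i<L}2^i\sum_{j\in J_i}\xi_j^{(i)}(T_j-\hat T_j^{(i)}).$$

Multiply the $i$th term by the indicator of $\mathcal A_i$. The resulting terms are martingale differences, with second moments at most

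$$4^i\Delta_i\,\mathbb E\sum_{j\in J_i}T_j=2^i\Delta_iF.$$

Chebyshev's inequality and a union bound finish the proof. ∎

### A.4 Proof of the upper bounds in Theorem 3.1

Storing $p$ handles $q=0$, $q\ge4$, and any choice below with $N\ge n$. Otherwise take $L=\lceil\log_2(n/N)\rceil$ and store $p_j,y_j$ for $j\in J_L$. With probability at least $0.99$ this takes at most $200N$ rows; if it takes more, declare failure. Use Lemma 4.2 for the other levels. By Lemma 4.3, it remains to make $E\le\varepsilon^2/100$.

**Orders $0<q\le1$.** Apply Lemma 4.1 to both $Z$ and $I$, with $a=p$. This gives $\pi=\tau=12/N$, and we reuse these intervals at every level. Since $F\ge1$,

$$E=\tilde O(n/N^{1+q}).$$

So $N=\tilde O(\varepsilon^{-2}n^{1/(1+q)})$ suffices.

**Orders $1<q<2$.** By (3), $\Lambda^2=\sum_jp_jy_j\le F\Lambda^{2-q}$, so $\Lambda^q\le F$. Put $u=(F/N)^{1/q}$. Let $a$ be the restriction of $p$ to $\{j:y_j>u\}$, and let $b=p-a$. Then

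$$\|a\|_1\le Fu^{1-q}=Nu,\qquad b^TZb\le b^Ty\le Fu^{2-q}=Nu^2.$$

Lemma 4.1 therefore gives $\tau=24u$, so $\tau^q=O(F/N)$.

At level $i$, apply Lemma 4.1 with the identity matrix to the restriction $p_{J_i}$. By Markov's inequality, $\|p_{J_i}\|_2^2\le100L\,2^{-i}\Lambda^2$ except with probability $1/(100L)$. Thus

$$\pi_i=\tilde O\big(\Lambda(2^iN)^{-1/2}\big),\qquad\Delta_i=\tilde O\big(\Lambda^q(2^iN)^{-1/2}+F/N\big).$$

Summing gives $E=\tilde O(\sqrt n/N+n/N^2)$, so $N=\tilde O(\varepsilon^{-2}\sqrt n)$ suffices.

**Orders $q>2$.** Hölder's inequality with the weights $p_j/y_j\le1$ gives

$$\Lambda^q\le n^{(q-2)/2}F.\tag{5}$$

Use the same $\pi_i$, and take $a=0$ to get $\tau=12\Lambda/\sqrt N$. Then

$$E=n^{(q-2)/2}\,\tilde O(\sqrt n/N+n/N^2),$$

so $N=\tilde O(\varepsilon^{-2}n^{(q-1)/2})$ suffices.

**A sublinear exponent for $2<q<4$.** Let $N=\lceil n^{1-\delta}\rceil$ for a small $\delta>0$. Apply Lemma 4.1 to $p$ with both $Z$ and $I$. Also draw independent uniform indices $i_1,\dots,i_N$. For each $h\le N$, apply the lemma with the identity matrix and parameter $\lceil N/h\rceil$ to the vector

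$$(Z_{i_hj}\,p_j)_{j\in[n]},$$

whose total mass is $y_{i_h}$. All this takes $\tilde O(N)$ rows. Intersect the resulting intervals for each $p_j$, and reuse them at every level.

The error bounds are homogeneous, so for the analysis rescale $p$ to have $F=1$. By (3) and (5),

$$\tau^2y_j^{q-2}=O(n^{(q-4)/2+\delta}).$$

Put $Y=n^{1/(2q(q-1))}$. If $y_j\le Y$, the interval of length $12\Lambda/\sqrt N$ for $p_j$ gives

$$\pi y_j^{q-1}=O(n^{-1/(2q)+\delta/2}).$$

Now suppose $y_j>Y$, and put $u=(2/y_j)^{2/(q-2)}\le1$. The restriction $a$ of $p$ to $\{i:y_i>u\}$ satisfies

$$a^TZa\le a^Ty\le u^{2-q}=y_j^2/4.$$

Cauchy–Schwarz gives $(Za)_j\le y_j/2$. The remaining indices have $p_i\le y_i\le u$, so

$$\sum_{i:\,y_i\le u}Z_{ij}\ge\frac{y_j}{2u}.$$

Let $z=y_j/(10un\log n)$. For small $\delta$ and large $n$ we have $z\ge1/N$. The events "$y_{i_h}\le u$ and $Z_{i_hj}\ge hz$", for $h\le N$, are independent. Their probabilities sum to

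$$\frac1n\sum_{i:\,y_i\le u}\lfloor Z_{ij}/z\rfloor\ge5\log n-1.$$

So one of them occurs except with probability $n^{-4}$. For that $h$, the interval for $p_j$ has length at most $12uh/(NZ_{i_hj})\le12u/(Nz)$. Consequently

$$\pi y_j^{q-1}=\tilde O(n^\delta u^2y_j^{q-2})=\tilde O(n^\delta Y^{-\kappa}),\qquad\kappa:=\frac4{q-2}-(q-2).$$

We have $\kappa>0$ because $q<4$. After a union bound over $j$,

$$E=\tilde O(n^{2\delta})\big(n^{(q-4)/2}+n^{-1/(2q)}+Y^{-\kappa}\big).$$

This tends to zero for sufficiently small $\delta=\delta(q)$. ∎

### A.5 Proof of Theorem 3.2(a)

Move the mass of each point to its nearest neighbor in a maximal $\varepsilon$-separated subset. This map is linear in $p$ and changes $D_q$ by a factor of at most $e^{2\varepsilon}$. We may therefore assume that the points are $\varepsilon$-separated.

A ball of radius $R$ then contains at most $(1+2R/\varepsilon)^m$ points. With $s=\min\{q,1\}$,

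$$B:=\max_j\sum_iZ_{ij}^s\le\sum_{R\ge1}(1+2R/\varepsilon)^me^{-s(R-1)}=(2m/\varepsilon)^{O(m)}.$$

For $q\ge1$, Schur's test gives $\|y\|_q^q\le B^q\|p\|_q^q\le B^qF$. For $q<1$, subadditivity and Hölder's inequality give

$$\|y\|_q^q\le B\|p\|_q^q\le BF^q\big(\|y\|_q^q\big)^{1-q}.$$

In both cases $\|y\|_q^q\le B'F$ with $B'=B^{O(1)}$.

Use the estimator of A.4, but at level $i$ apply Lemma 4.1 with the identity matrix to both $p_{J_i}$ and $y_{J_i}$. Except with probability $1/(100L)$,

$$\|y_{J_i}\|_q^q\le W_i:=100L\,2^{-i}B'F.$$

Both restricted vectors then have Euclidean norm at most $W_i^{1/q}$. We may take $\pi=\tau=12W_i^{1/q}/\sqrt N$, and Lemma 4.2 gives $\Delta_i=\tilde O(W_iN^{-s/2})$. Hence $E=\tilde O(B'N^{-s/2})$, and $N=(B'\varepsilon^{-1}\log n)^{O(1)}$ suffices. ∎

### A.6 Proof of Lemma 5.1

Append the row $1^T$ to $S$ and replace the rows by an orthonormal basis of their span. The new sketch of a weight vector determines the old sketch of its normalization.

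Let $\zeta=n^{-C'}$ for a large constant $C'$. Alice sends $Sx$ with each coordinate rounded to precision $\zeta^3$, using $O(N\log n)$ bits. Bob draws $g\sim\mathcal N(0,I_n)$, adds $S(x'+\zeta1+\zeta^2g)$, and runs the decoder.

Since $Sg$ is standard Gaussian, his input is within total variation distance $\sqrt n\,\zeta$ of the exact sketch of

$$x+x'+\zeta1+\zeta^2g.$$

The perturbation is independent of $S$ and lies in $[0,2\zeta]^n$ with probability $1-o(1)$.

On the original support, it changes weights and densities by factors $1+n^{O(1)}\zeta$. Outside the support, the total contribution to $F$ is at most $n^{O(1)}$ times the following quantity:

- $\zeta^q$ when $0<q<1$, because density is at least weight;
- $\zeta\log(1/\zeta)$ when $q=1$, for the same reason;
- $\zeta$ when $q>1$, and also when $q=0$ by the extra hypothesis.

The exponents $O(1)$ do not depend on $C'$. For large $C'$, the diversity therefore changes by a factor $1+o(1)$, and Bob succeeds with probability $2/3-o(1)$. ∎

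### A.7 Proof of Lemma 5.2

For a large integer $K$, consider the divided difference coefficients

$$c_i=\prod_{0\le j\le h,\ j\ne i}(K^i-K^j)^{-1},\qquad0\le i\le h.$$

Their signs alternate, and $\sum_ic_if(K^i)=0$ for every polynomial $f$ of degree less than $h$. Normalizing the $|c_i|$ over even $i$ and over odd $i$ therefore gives distributions $\nu_0,\nu_1$ on powers of $K$ with equal moments below degree $h$. As $K\to\infty$, the mass at $K^i$ is

$$(1+o(1))K^{-i(i-1)/2}.$$

Put $\alpha=q-1$. The point $K^i$ contributes $(1+o(1))K^{i\alpha-i(i-1)/2}$ to the moment of order $\alpha$. Consecutive exponents differ by $\alpha-i$. If $\alpha$ is not a nonnegative integer, a single $i$ maximizes the exponent, so the ratio of the two power means tends to zero or infinity. If $\alpha=0$, the geometric mean of $\nu_0$ tends to 1, while that of $\nu_1$ is at least $K$.

Fix $K$ large enough, and put $t=K^h-1$. Let $\mu_b$ be the permutation-invariant distribution with $1+s(z)\sim\nu_b$. Given $s(z)$, the expectation of a character of degree $j$ is a polynomial of degree $j$ in $s(z)$. Hence the required Fourier coefficients agree. Mixing both distributions with the same sufficiently small amount of the uniform distribution gives full support. ∎

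### A.8 Proof of Lemma 5.3

**The list.** Split the variables into $t$ equal parts. Draw $ck\le k^2$ tuples independently, each with one uniform variable from each part. Let $r$ be an even integer in $[k^{1-\delta},k^{1-\delta}+2]$. For $I\subseteq[t]$, write $\chi_{e,I}(X)=\prod_{i\in I}X_{e_i}$.

Fix $I$ with $|I|\ge h$, and fix $j\le r$ members of the list. The product of their characters is constant only if, in each part indexed by $I$, their variables can be matched in equal pairs. This has probability at most $(tr/k)^{hj/2}$. The union bound

$$2^t\sum_{j=1}^r\big(k^2(tr/k)^{h/2}\big)^j=o(1)$$

shows that, with probability $1-o(1)$, the signs $(\chi_{e,I})_{e\in\mathcal E}$ are $r$-wise independent and uniform for every such $I$.

The probability in (i) has expectation at most $1/(ck)+t^2/k$. By Markov's inequality, some list has both properties. Fix it.

**A bound on biases.** Let $\nu$ be a distribution on assignments with every atom at most $2^{r-k}$. For $|I|\ge h$, put $a_e=\mathbb E_\nu\chi_{e,I}$. The $r$th moment of $\sum_ea_e\chi_{e,I}$ under uniform $X$ is the same as for independent signs. Khintchine's inequality gives

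$$\|a\|_2^2=\mathbb E_\nu\sum_ea_e\chi_{e,I}\le2\Big\|\sum_ea_e\chi_{e,I}\Big\|_{L^r}\le2\sqrt r\,\|a\|_2.$$

Thus, for uniform $e\in\mathcal E$,

$$\mathbb E_e(\mathbb E_\nu\chi_{e,I})^2\le\frac{4r}{ck}.\tag{6}$$

**Interpolation.** Let $U$ be uniform on $\{\pm1\}^t$. Choose $\beta\in(0,1)$ with $\mu_0,\mu_1\ge\beta U$, and an integer $J\ge2^t/\beta$. Then

$$V:=U+\frac{\mu_1-\mu_0}{\beta J}$$

is a distribution whose Fourier coefficients of degrees $1,\dots,h-1$ vanish. Move from $\mu_0$ to $\mu_1$ in $J$ equal steps. Each step changes a distribution $(1-\beta)R+\beta U$ into $(1-\beta)R+\beta V$, for some distribution $R$. Since $J$ is constant, it suffices to treat one step.

Fix the protocol's randomness. Tell Bob which masks come from $R$, and show him those pairs first. Up to this point his views have the same law. Under the first hypothesis, each remaining $w$ is uniform given its tuple and the past.

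Work under the second hypothesis. Let $\nu$ be the posterior law of $X$ just before one of the remaining pairs. Given the earlier tuples, Bob has seen at most $r/4+ct\le r/2$ bits. Except with probability $2^{-r/2}$, the observed string has probability at least $2^{-r}$. In that case $\nu\le2^{r-k}$ by Bayes' rule.

The new tuple $e$ is independent of $X$ and of the past. Given $e$ and the past, the relative entropy of $w$ from $U$ is at most its $\chi^2$ divergence, which equals

$$\sum_{|I|\ge h}\hat V(I)^2(\mathbb E_\nu\chi_{e,I})^2.$$

Here $\hat V(I)=\mathbb E_V\prod_{i\in I}z_i\in[-1,1]$. By (6) and the chain rule, the relative entropy between the complete views is at most

$$c\,2^t\Big(\frac{4r}{ck}+2^{-r/2}\Big)=o(1).$$

Pinsker's inequality proves (ii). ∎

### A.9 Proof of Proposition 5.4

Alice puts weight 1 on every point of every literal true under $X$. Bob discards each of his clauses that shares a variable with another. He puts weight $\omega$ on every point of the remaining $c'$ clauses. By Lemma 5.3(i), $c'=(1-o(1))c$ with probability $1-o(1)$.

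A retained clause with mask $z$ contains exactly $s(z)$ true literals. By (M1) and (M3), each of its points has unnormalized density in

$$[\omega(1+s(z)),\ \omega(3+s(z))].$$

A true literal belongs to at most one retained clause. By (M1) and (M2), its points have density between $\lambda$ and $2\lambda+2\eta\ell_2\omega\le4\lambda$. Replacing the densities by $\omega(1+s(z))$ and $\lambda$ therefore changes the diversity by a factor of at most 4.

After this replacement, for $q\ne1$, the sum of weight times density to the power $q-1$ is

$$k\ell_1\lambda^{q-1}+\ell_2\omega^q\sum_{i=1}^{c'}(1+s(z_i))^{q-1}.$$

The first term is negligible because $\Gamma\to\infty$. For $q=1$, the same condition says that Bob holds a fraction $1-o(1)$ of the mass. In both cases the modified diversity is $(1+o(1))K/M$, where Bob knows $K$ and $M$ is the empirical power mean of the $1+s(z_i)$.

The masks are independent of the tuples, so $M$ converges in probability to the corresponding mean under $\mu_b$. A protocol with factor $2A$ locates that mean within a factor $9A$. The two possible means differ by a factor greater than $100A^2$. Bob therefore determines $b$ with probability $3/5-o(1)$, and Lemma 5.3(ii) gives the bound. ∎

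### A.10 Proof of Proposition 5.5

For a large integer $\ell$, put

$$B=\log\ell,\qquad w=B\ell^{(3-\bar q)/2},\qquad K=\big\lfloor\ell^{(\bar q-2)/2}B^{-q-1}\big\rfloor.$$

Choose a prime $P$ between $\ell^{(\bar q-2)^2/2}$ and twice that number.

Take *sites* $[K]\times\mathbb F_P$ and *lines* indexed by $(h,b)\in[\ell]\times\mathbb F_P$. The line $(h,b)$ consists of the $K$ sites $(x,hx+b)$. Each site lies on $\ell$ lines, and two distinct sites share at most $g=\lceil\ell/P\rceil$ lines. The parameters satisfy

$$Kw\le\sqrt\ell,\qquad KPw^q\le2\ell,\qquad Kg/\ell\le2/B.\tag{7}$$

Using distinct standard basis vectors, represent a site $j$ by $e_j$ and a line $i$ by

$$\ell^{-1/2}\sum_{j\in i}e_j+\sqrt{1-K/\ell}\;e_i.$$

Alice puts weight $w$ on an arbitrary set of sites and includes its cardinality in her message. Bob has a site $j^*$ and puts weight 1 on the $\ell$ lines through it. Let $m_j$ count his lines through $j$. Then $m_{j^*}=\ell$, all other $m_j$ are at most $g$, and $\sum_jm_j=\ell K$.

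Compute $F$ with these unnormalized weights. If Alice's set contains $j^*$, then

$$F\ge H:=w\ell^{(q-1)/2}\ge B\ell.$$

Suppose it does not. Each of Bob's lines has density at most $2+Kg/\ell+Kw/\sqrt\ell=O(1)$, so the lines contribute $O(\ell)$. The sites contribute at most

$$\sum_{j\ne j^*}w\,(w+m_j/\sqrt\ell)^{q-1}\le2^q\big(KPw^q+HK(g/\ell)^{q-2}\big).$$

By (7) and $q\ge3$, it follows that $F=O(H/B)$.

Bob knows the total mass, and $B\to\infty$. Any constant-factor estimate of $D_q$ thus tells him whether $j^*$ is in Alice's set. One-way indexing on $KP$ bits requires $\Omega(KP)$ communication [23]. Finally,

$$KP=\ell^{(\bar q-1)(\bar q-2)/2-o(1)},\qquad n=\Theta(\ell P)=\Theta\big(\ell^{((\bar q-2)^2+2)/2}\big).\qquad∎$$

### A.11 Proof of the lower bounds in Theorem 3.1

The factor $A$ is arbitrary, so by (1) it suffices to treat cosine similarity. For $q\ge3$, use Proposition 5.5 and Lemma 5.1, noting that $q/(q+2)\le2/3$ when $q\le4$. For the other orders, we construct models for Proposition 5.4 with $\delta$ sufficiently small. Fractional powers of $k$ are rounded up.

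**Orders $0\le q<1$.** Take $\ell_1=\ell_2=1$. Represent a literal $u$ and a clause $v$ by

$$\frac{e_0+e_u}{\sqrt2}\qquad\text{and}\qquad\frac{k^{-1}e_0+\sum_{u\in v}e_u}{\sqrt{t+k^{-2}}}.$$

The incident similarity is $\eta=\Theta(1)$, and the nonincident similarity is $\eta/(k+1)$. Disjoint clauses have similarity at most $k^{-2}$. This is a model with $\lambda=(k+1)/2$.

With $c=k^{q+\delta}$, we get $\Gamma=\Theta(k^\delta)$ and $n=\Theta(k^{1+q+\delta})$. Alice's weights alone give every point density $\Omega(1)$, as Lemma 5.1 requires at $q=0$.

**Orders $1\le q<3$ other than 2.** Put $\eta=(t\ell_1\ell_2)^{-1/2}$. Represent the points of literal $u$ by basis vectors $e_{u,i}$ for $i\le\ell_1$. Represent the points of clause $v$ by

$$\eta\sum_{u\in v}\sum_{i\le\ell_1}e_{u,i}+\sqrt{1-1/\ell_2}\;e_{v,j},\qquad j\le\ell_2.$$

Distinct points of one clause have similarity $1/\ell_2$, and points of disjoint clauses are orthogonal. This is a model with $\lambda=1$ and

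$$\Gamma=\Theta\Big(\frac ck\,(\ell_1/\ell_2)^{q/2-1}\Big).$$

Each of the following choices gives $\Gamma=\Theta(k^\delta)$.

| Order | $c$ | $\ell_1$ | $\ell_2$ | $n$ |
|---|---|---|---|---|
| $1\le q<2$ | $k^{1-2\delta}$ | $1$ | $k^{6\delta/(2-q)}$ | $k^{2+O(\delta)}$ |
| $2<q<3$ | $k^{2/q+\delta}$ | $k^{2/q}$ | $1$ | $\Theta(k^{1+2/q+\delta})$ |

In all cases $c\to\infty$ and $c=o(k^{1-\delta})$. Protocols therefore need $\Omega(k^{1-\delta})$ bits, and sketches need $\Omega(k^{1-\delta}/\log n)$ rows. Since $\delta$ is arbitrarily small, the exponents are $1/(1+q)$, $1/2$ and $q/(q+2)$ respectively. Consecutive admissible sizes differ by a bounded factor, so the bounds hold for all large $n$. ∎

### A.12 Proof of Theorem 3.2(b)

Use Proposition 5.4 with $\delta=1/2$ and $c=\lceil k^{1/4}\rceil$. This fixes $t$. First choose $r_1,r_2>0$ such that

$$\sqrt2\,\big(r_2+(q-1)r_1\big)>q\sqrt{r_1^2+r_2^2}.\tag{8}$$

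For $q\le1$, take $r_2=1$ and $r_1$ small. For $1<q<2$, take $r_2=1$ and $r_1=q-1$; then (8) reduces to $(q-2)^2>0$.

For small constants $\theta>0$ and $0<\gamma\le1/(4t)$, define

$$\rho_i=r_i\sqrt{2-2\gamma},\qquad d_0=\sqrt{r_1^2+r_2^2+\theta^2(2t-1)},\qquad d_1=\sqrt{d_0^2+\theta^2}.$$

By (8), we can choose these constants so that $\kappa:=\rho_2+(q-1)\rho_1-qd_0>0$. With $C$ a large constant, set

$$R=C\log k,\qquad\ell_i=\lfloor e^{R\rho_i}/k\rfloor,\qquad\eta=e^{-Rd_0}.$$

Then $n=k^{O(1)}$. Random sign vectors provide $n$ unit vectors in dimension $O(\log k)$ whose pairwise inner products have absolute value at most $\gamma$. From this family, assign distinct vectors $a_u$ to the literals. In a separate assignment, give each of the $n$ points its own vector $\zeta$.

For a clause $v$, solve $\langle b_v,a_u\rangle=1$ for all $u\in v$, with $b_v$ in the span of those $a_u$. Their Gram matrix differs from the identity by at most $1/4$ in each absolute row sum. The coefficients of $b_v$ therefore lie in $[2/3,4/3]$. It follows that $\|b_v\|^2\le2t$, and that $\langle b_v,a_u\rangle\le1/2$ for $u\notin v$.

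Use one additional coordinate to make $\|b_v\|^2=2t$. Now $\|a_u-b_v\|^2$ equals $2t-1$ if $u\in v$ and is at least $2t$ otherwise. Place the literal points and clause points respectively at

$$R(\theta a_u,\ r_1\zeta,\ 0)\qquad\text{and}\qquad R(\theta b_v,\ 0,\ r_2\zeta).$$

We check that $e^{-d}$ is a model with $\lambda=1$.

- Incident points are at distance $Rd_0$, and nonincident ones are at distance at least $Rd_1$. So (M1) holds once $C(d_1-d_0)\ge1$.
- Distinct literal points are at distance at least $R\rho_1$, and distinct clause points are at distance at least $R\rho_2$. Since $k\ell_ie^{-R\rho_i}\le1$, both (M2) and (M3) hold.
- The inequality $\rho_1+\rho_2\le2d_0$ gives $\eta^2\ell_1\ell_2\le1$.

Finally,

$$\Gamma=\frac ck\,\ell_2\,\ell_1^{q-1}\eta^q=\Omega(k^{C\kappa-3})\to\infty$$

for large $C$. All similarities and nonzero weights lie between $n^{-O(1)}$ and $n^{O(1)}$. Proposition 5.4 and Lemma 5.1 give a lower bound of $\Omega(\sqrt k/\log k)$ rows, on $k^{O(1)}$ points in dimension $O(\log k)$. Taking $\log k$ to be a sufficiently small constant multiple of $m$ proves the claim. ∎
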